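# Linear-time data sketches and the price of independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast one can create the exponential (weighted MinHash) sketch with $m$ positions for a set of $n$ elements. The best known general bound is $O(n+m\log m)$. We show that the term $m\log m$ is the price of making the positions independent.

For every fixed $\eta>0$ we give an algorithm with expected time $O(n+m)$, assuming ideal hashing and unit-cost real arithmetic. Each position has exactly the original distribution. Every sum of per-position statistics has variance at most $1+\eta$ times its variance for independent positions.

In contrast, suppose that the positions must be independent over a universe of size $m^{27}$. Then every always-correct algorithm reads $\Omega(m\log^2 m)$ bits of the hash function, on average, for some set of at most $m$ elements. With $O(\log m)$-bit hash values, this takes time $\Omega(m\log m)$.

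## 1 INTRODUCTION

### 1.1 Data sketches

Let $\mathbb A$ be a set of $n$ elements $(i,\lambda_i)$, each with an identifier and a positive weight, and let $|\mathbb A|_w$ be its total weight. A hash function defines a table of exponential random variables $E_{i,k}$ with mean 1. The sketch of $\mathbb A$ is the vector

$$\mathbf M_k=\min_{(i,\lambda_i)\in\mathbb A}E_{i,k}/\lambda_i,\qquad k=1,\dots,m. \tag{1}$$

For unit weights this is MinHash [3, 5]. Lemiesz calls the weighted version ExpSketch [14]. He showed in [15] that sketches of several sets suffice to estimate the weight of any set $\mathbb X$ obtained from them by set-theory operations. The relative error is about $\sqrt{|\Omega|_w/(m|\mathbb X|_w)}$, where $\Omega$ is the union of the operands. Selective queries therefore require a large $m$, and evaluating (1) directly in $nm$ steps becomes the bottleneck.

### 1.2 Time of creating a sketch

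FastExpSketch [15] generates the values of an element in increasing order, sends them to random positions, and stops when they can no longer matter. Related ideas underlie SuperMinHash, BagMinHash and ProbMinHash [7, 8, 9], DartMinHash [4], and the fast Gumbel-Max sketch [22]. The last of these takes time $O(n+m\log m)$. For unweighted sets, Dahlgaard, Knudsen and Thorup [6] obtained the same bound with dependent positions that satisfy Chernoff bounds.

All these algorithms wait until every position has been hit. By the coupon collector bound, this takes about $m\ln m$ throws. Densification [20] avoids the wait by copying filled positions into empty ones, but it loses accuracy on sets much smaller than $m$ (see [6]). This leaves open whether the logarithm belongs to the problem or only to the method.

### 1.3 Our contribution

We answer this question with three results.

First, for every fixed $\eta>0$ we construct a table $E$ for which (1) can be evaluated in expected time $O(n+m)$, for arbitrary weights (Theorem 3.1). As in [15], hashing is ideal and real arithmetic has unit cost. Every column of the table consists of exactly independent exponential variables.

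Second, we show that the dependence between columns is almost harmless (Theorem 4.1). It increases the variance of any sum of per-position statistics by a factor of at most $1+\eta$. Chernoff bounds survive for relative errors up to order $\eta/\log m$, and weaker exponential bounds hold beyond that.

Third, we prove that some dependence is unavoidable (Theorem 5.1). Over a universe of size $m^{27}$, an always-correct algorithm for independent positions must read $\Omega(m\log^2m)$ hash bits. This holds even if computation is free and only one bit per position is requested. So for $O(\log m)$-bit hash values, the term $m\log m$ is optimal. We know of no earlier superlinear lower bound for this task.

Several ingredients are borrowed. The stratified values in our table are those of [7]. Expander walks are a classical substitute for independence [1]. Our covariance calculation is the usual one for broadcasting on trees [10], and the induction in Theorem 4.1 follows proofs of generalized Hölder inequalities [11]. The lower bound belongs to the study of the complexity of sampling [21]. It uses frequent oracle queries as in [12], a maximal core as in [2], and a count resembling those for lopsided set disjointness [18].

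## 2 PRELIMINARIES

In Sections 3 and 4 the hash function returns independent uniform values for distinct arguments. Hash calls, arithmetic operations, logarithms and comparisons have unit cost. Identifiers come from a countable universe. Inputs do not depend on the hash function, and expectations are taken over that function.

We use the graphs of Lubotzky, Phillips and Sarnak [16]. Let $p,q\equiv1\pmod 4$ be distinct primes, with $q$ sufficiently large and $p$ a square modulo $q$. There is an explicit $(p+1)$-regular Cayley graph of $\mathrm{PSL}_2(\mathbb F_q)$ with $q(q^2-1)/2$ vertices and girth at least $2\log_p q$. On functions of mean zero, its adjacency operator has norm at most $2\sqrt p$.

A walk is *non-backtracking* if it never immediately reverses an edge. Let $P_r$ average a function over the endpoints of non-backtracking walks of length $r\ge1$. On functions of mean zero,

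$$\|P_r\|\le (r+1)p^{-r/2}. \tag{2}$$

Indeed, the recurrence for these walks shows that an adjacency eigenvalue $2\sqrt p\cos\phi$ gives the following eigenvalue of $P_r$:

$$\frac{p^{r/2}}{(p+1)p^{r-1}}\cdot\frac{\sin((r+1)\phi)-p^{-1}\sin((r-1)\phi)}{\sin\phi}.$$

Now (2) follows from $|\sin j\phi|\le j|\sin\phi|$.

Fix $\eta\in(0,1]$ and a prime $p\equiv1\pmod4$ with $p\ge(60/\eta)^2$. Constants in Sections 3 and 4 may depend on $\eta$. If $m$ is below a constant $m_0(\eta)$, we use the fully independent table. Theorems 3.1 and 4.1 are then immediate, so we assume that $m$ is large.

By quadratic reciprocity, every large prime $q\equiv1\pmod{4p}$ is admissible. The prime number theorem for progressions thus gives a graph with between $m$ and $2m$ vertices. Its adjacency lists can be built in time $O(m)$ by multiplying $2\times2$ matrices. We create one position for each vertex and discard the surplus positions at the end. Both theorems are preserved by discarding positions, so in the proofs $m$ denotes the number of vertices.

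Let $g=2^b-1$ be the least number of this form with $g\ge2\ln m$. For large $m$ the girth exceeds $2b$ and $g/m\le\eta/10$. Also $g\le5\ln m$, even for the originally requested $m$.

## 3 LIN-EXP-SKETCH ALGORITHM

After $O(m)$ throws only a small fraction of the positions remains empty. Further throws mostly land on filled positions. We would like an empty position to find the throws aimed at it. We make this possible by placing every late throw close, in the graph, to a throw that we can afford to generate in advance.

### 3.1 Algorithm construction

Consider the complete binary tree with nodes $1,\dots,g$, in which the parent of $j$ is $\lfloor j/2\rfloor$. Each identifier $i$ has independent copies $(i,a)$ of this tree, for $a=0,1,2,\dots$. In each copy the hash function determines the following.

- **Positions.** The root receives a uniform vertex $c(1)$. The children of a node $j$ receive a uniform ordered pair of distinct neighbors of $c(j)$, excluding the position of the parent of $j$ if there is one.
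- **Values.** Node $j$ receives an independent uniform $U_j\in[(j-1)/m,\,j/m)$. Its value is $a\gamma-\ln(1-U_j)$, where $\gamma=-\ln(1-g/m)$.

We define $E_{i,k}$ as the least value of a node of $i$ at position $k$. The table does not depend on the weights. Given a node and its parent, the children can be generated in constant time.

The map $c$ is uniform among the locally injective homomorphisms from the tree to the graph. Since the graph is regular, all such maps of a fixed subtree have equally many extensions. Hence every path in the tree is mapped to a uniform non-backtracking walk. By the girth bound, $c$ is injective.

The *rank* of node $j$ in tree $(i,a)$ is $ag+j-1$. Since $\gamma\ge g/m$ and $-\ln(1-U_j)\ge U_j$, every node satisfies

$$\text{value}\ \ge\ \text{rank}/m. \tag{3}$$

To *offer* a node of element $i$ at position $k$ means to set $\mathbf M_k\leftarrow\min\{\mathbf M_k,\text{value}/\lambda_i\}$. Let $K=3\ln(p+2)$.

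**Algorithm 1** LinExpSketch$(\mathbb A,m)$

**Initialization:**

1. Set $\Lambda\leftarrow|\mathbb A|_w$. For all $k$, set $\mathbf M_k\leftarrow\infty$ and create an empty list $L_k$.

**Forward phase,** for each element $i$, with $z=Km\lambda_i/\Lambda$:

2. Set $s_0=z$, and $s_a=g\min\{1,(z/(ag))^2\}$ for $1\le a\le z$.
3. For each integer $0\le a\le z$, generate the nodes $j\le\min\{g,1+s_a\}$ of tree $(i,a)$. Offer each of them and store it in $L_{c(j)}$.

**Backward phase,** for each position $k$, in rounds $l=1,\dots,b-1$:

4. If $\Lambda\mathbf M_k\le K2^{l-1}$, proceed to the next position.
5. Enumerate the non-backtracking walks of length at most $2l$ that end at $k$. For a walk starting at $v$ and for each node in $L_v$, try to follow the walk downwards in that node's tree. If this succeeds, offer the node reached.

**Final phase:**

6. Set $y\leftarrow K2^{b-1}$. While $\max_k\Lambda\mathbf M_k>y$, double $y$ and offer, for every element $i$, all its nodes of rank at most $ym\lambda_i/\Lambda$.
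7. Return $\mathbf M$.

### 3.2 Average running time

**Theorem 3.1.** *Fix $\eta\in(0,1]$. For each $k$, the variables $(E_{i,k})_i$ are independent and exponential with mean 1. In the model of Section 2, for any $n\ge1$ distinct elements with positive weights, Algorithm 1 returns the sketch (1) in expected time $O(n+m)$, using $O(n+m)$ words of memory.*

**Proof.** *Distribution.* For one tree, put $U^k=U_j$ if $c(j)=k$, and $U^k=\infty$ if no node lies at $k$. The events $c(j)=k$ are disjoint and each has probability $1/m$. Thus $\Pr[U^k\le x]=x$ for $0\le x\le g/m$. Values in tree $a$ lie in $[a\gamma,(a+1)\gamma)$, so for $0\le x<\gamma$,

$$\Pr[E_{i,k}>a\gamma+x]=(1-g/m)^a e^{-x}=e^{-a\gamma-x}.$$

Different identifiers use independent trees. Let $W_k$ be $\Lambda$ times the true minimum in (1). It follows that $\Pr[W_k>y]=e^{-y}$.

*Correctness.* Call a node of element $i$ *$y$-early* if $\Lambda\cdot\text{value}/\lambda_i\le y$. By (3), its rank is at most $ym\lambda_i/\Lambda$. Lemma 3.2 below shows that the forward phase offers all $K$-early nodes. It also shows that round $l$ offers all $K2^l$-early nodes at position $k$. Each iteration of line 6 offers all $y$-early nodes.

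If all $y$-early nodes at $k$ have been offered and $\Lambda\mathbf M_k\le y$, then $\mathbf M_k$ is the true minimum. This proves correctness. It also shows that line 5 is executed in round $l$ only if $W_k>K2^{l-1}$.

*Forward phase.* We have $\sum_{a\ge1}\min\{1,(x/a)^2\}\le2x$ by comparison with the integral. So an element generates at most $(1+z)+z+2z$ nodes. The numbers $z$ sum to $Km$. Hence the total number of stored nodes is

$$N\le n+4Km.$$

Which nodes are stored depends only on the input.

*Backward phase.* Fix a stored node, a vertex $v$, and $y=K2^{l-1}$. Let $\mathcal B$ be the event that no other tree has a $y$-early node at $k$. The node's own tree misses $k$ with probability at least $1/2$, independently of $\mathcal B$. Therefore $\Pr[\mathcal B]\le2e^{-y}$, and

$$\Pr[\text{the node lies at }v\text{ and }W_k>y]\le 2e^{-y}/m.$$

Line 5 considers at most $(p+2)^{2l}$ walks, and following one takes $O(l)$ time. Since $2^{l-1}\ge l$, we have $e^{-y}\le(p+2)^{-3l}$. The expected cost of line 5 over all positions and rounds is therefore at most

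$$m\sum_{l\ge1}O(l)\,(p+2)^{-l}\,(1+2N/m)=O(n+m).$$

*Final phase.* An iteration with the doubled value $y$ costs $O(n+ym)$ and needs $O(g)$ additional memory. It occurs only if some $W_k$ exceeds $y/2$. Since $y/2\ge Kg/2\ge3\ln m$, this has probability at most $me^{-y/2}\le e^{-y/3}$. Summing over $y$ gives $O(n+m)$. ∎

**Lemma 3.2.** *Let $0\le l\le b-1$. Every node of rank at most $z2^l$ is stored or has a stored ancestor at distance at most $2l$.*

**Proof.** Let it be node $j$ of tree $a$. Then $ag\le z2^l\le zg$, so $a\le z$ and the root of the tree is stored. We may assume that the root is at distance more than $2l$.

If $a=0$, then $j\le1+z2^l$, and the ancestor $\lfloor j/2^l\rfloor\le1+z$ is stored. If $a\ge1$, then $z/(ag)\ge2^{-l}$, so $s_a\ge g4^{-l}$. In this case the ancestor $\lfloor j/4^l\rfloor$ is stored. ∎

### 3.3 The edge case scenarios

FastExpSketch spends about $m$ comparisons per item when weights grow exponentially, or when a stream repeats a single element [15]. Algorithm 1 removes both cases. Collect $m$ items in a buffer, remove duplicates by hashing, sketch the buffer, and take the point-wise minimum with the current sketch. A stream of $n$ items is then processed in expected time $O(n+m)$ with $O(m)$ words of memory, whatever its order, weights and repetitions.

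The speed does not come from long hash values. Discrete choices use $O(\log m)$ bits on average, and the numbers $U_j$ are only transformed monotonically and compared. A comparison between two different nodes is left undecided by the first $r$ bits of their hash values with probability $O(2^{-r})$. For $n\le m$, only polynomially many nodes are accessible before the final phase. So with high probability $O(\log m)$ bits of each hash value decide all comparisons.

## 4 SET-THEORY OPERATIONS ON SKETCHES

### 4.1 Comparison with independent positions

A *statistic of position $k$* is any real measurable function $\psi_k$ of the column $(E_{i,k})_i$. It may involve the $k$-th positions of any number of sketches, and the identifiers attaining the minima. It may even involve sets that give different weights to one identifier, as in [19]. By Theorem 3.1, its distribution is the same as for the independent table.

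**Theorem 4.1.** *Let $m\ge2$ and $\theta=\eta/(80\ln m)$. If each statistic $\psi_k$ takes values in an interval of length $\theta$, then*

$$\mathbb E\exp\Big(\sum_k\psi_k\Big)\le\prod_k\Big(\mathbb E\,e^{(1+\eta)\psi_k}\Big)^{1/(1+\eta)}. \tag{4}$$

*For all square-integrable statistics, with no restriction on their range,*

$$\operatorname{Var}\Big[\sum_k\psi_k\Big]\le(1+\eta)\sum_k\operatorname{Var}[\psi_k]. \tag{5}$$

**Proof.** If a random variable $Y$ takes values in an interval of length $x$, then

$$\tfrac12e^{-x}\operatorname{Var}Y\le\ln\mathbb Ee^Y-\mathbb EY\le\tfrac12e^{x}\operatorname{Var}Y. \tag{6}$$

To see this, note that the second derivative of $s\mapsto\ln\mathbb Ee^{sY}$ is the variance under a tilted distribution. For $s\in[0,1]$ the density of that distribution lies in $[e^{-x},e^x]$.

Put $r=1+\eta$. First suppose that the statistics depend on a single tree, so that $\psi_k=F_k(U^k)$. Subtracting constants, assume $F_k(\infty)=0$. At most $g$ terms are then nonzero, and the sum lies in $[-g\theta,g\theta]$. By (6) and Lemma 4.2 below, the logarithm of the left side of (4) is at most

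$$\sum_k\mathbb E\psi_k+\tfrac12e^{2g\theta}(1+\eta/2)\sum_k\operatorname{Var}\psi_k.$$

Again by (6), the logarithm of the right side is at least

$$\sum_k\mathbb E\psi_k+\tfrac12re^{-2\theta}\sum_k\operatorname{Var}\psi_k.$$

We have $2g\theta+2\theta\le\eta/4$, and $(1+\eta/2)e^{\eta/4}\le1+\eta$ for $0\le\eta\le1$. So (4) holds for one tree.

For finitely many trees we use induction. Condition on all trees but the last, and apply the case just proved. This replaces each $\psi_k$ by

$$\psi_k'=r^{-1}\ln\mathbb E_{\rm last}\,e^{r\psi_k}.$$

The new function depends only on the variables $U^k$ of the remaining trees. It takes values in the same interval, and $\mathbb Ee^{r\psi_k'}=\mathbb Ee^{r\psi_k}$. This completes the induction. For countably many trees, apply the finite case to conditional expectations and use bounded convergence.

For bounded statistics, apply (4) to $s\psi_k$ and compare the terms of order $s^2$ as $s\to0$. This gives (5). Truncation extends it to square-integrable statistics. ∎

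**Lemma 4.2.** *For a single tree and bounded functions $F_k$,*

$$\operatorname{Var}\Big[\sum_kF_k(U^k)\Big]\le(1+\eta/2)\sum_k\operatorname{Var}[F_k(U^k)].$$

**Proof.** Assume $F_k(\infty)=0$. The sum then equals $\sum_jY_j$, where $Y_j=F_{c(j)}(U_j)$. Put $f_j(k)=\mathbb EF_k(U_j)-\mathbb EY_j$. For the uniform measure on vertices, $f_j$ has mean zero and $\|f_j\|^2\le\operatorname{Var}Y_j$.

If nodes $j,j'$ are at distance $d\ge1$, then (2) gives

$$\operatorname{Cov}(Y_j,Y_{j'})=\langle f_j,P_df_{j'}\rangle\le(d+1)p^{-d/2}\,\frac{\operatorname{Var}Y_j+\operatorname{Var}Y_{j'}}2.$$

At most $3\cdot2^{d-1}$ nodes lie at distance $d$ from a given node, and

$$\sum_{d\ge1}3\cdot2^{d-1}(d+1)p^{-d/2}\le12/\sqrt p\le\eta/5.$$

Consequently,

$$\operatorname{Var}\sum_jY_j\le(1+\eta/5)\sum_j\mathbb EY_j^2=(1+\eta/5)\sum_k\mathbb E\,F_k(U^k)^2.$$

The variable $F_k(U^k)$ is nonzero with probability at most $g/m\le\eta/10$. By Cauchy–Schwarz, its variance is at least $(1-\eta/10)\,\mathbb EF_k(U^k)^2$. Finally, $(1+\eta/5)/(1-\eta/10)\le1+\eta/2$. ∎

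### 4.2 General scheme

Assume, as in [15], that an identifier has the same weight in all sets. Let $\mathbb X$ be obtained from $\mathbb A_1,\dots,\mathbb A_d$ by unions, intersections and differences, and let $\Omega$ be their union.

The sketch of $\Omega$ is the point-wise minimum of the $d$ sketches. The element attaining this minimum at position $k$ belongs to $\mathbb A_j$ exactly when the sketch of $\mathbb A_j$ attains it, almost surely. So the sketches determine the number $m'$ of positions at which this element belongs to $\mathbb X$.

**Corollary 4.3.** *Let $J=|\mathbb X|_w/|\Omega|_w$. Then $\mathbb Em'=mJ$ and $\operatorname{Var}m'\le(1+\eta)mJ(1-J)$. For every $\varepsilon>0$,*

$$\Pr\big[|m'-mJ|\ge\varepsilon mJ\big]\le2\exp\Big(-\frac{\varepsilon\min\{\varepsilon,\theta\}\,mJ}{3(1+\eta)}\Big).$$

*The sum $S$ of the positions of the sketch of $\Omega$ has mean $m/|\Omega|_w$ and variance at most $(1+\eta)m/|\Omega|_w^2$.*

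**Proof.** In a column of independent exponentials, an element attains the minimum with probability proportional to its weight. The minimum itself is exponential with rate $|\Omega|_w$. The means follow, and (5) gives the variances.

Let $x=\min\{\varepsilon,\theta\}$ and $r=1+\eta$. Inequality (4) gives

$$\mathbb Ee^{\pm xm'/r}\le\exp\big(mJ(e^{\pm x}-1)/r\big).$$

Apply Markov's inequality, using $e^{\pm x}-1\mp x\le2x^2/3$. ∎

By Chebyshev's inequality, the estimator $\frac{m'}m\cdot\frac{m-1}S$ of [15] still has relative error $O(1/\sqrt{mJ})$ with any fixed confidence, for large $m$. The factor $m'/m$ remains exactly unbiased. We do not claim this for the product.

## 5 LOWER BOUND FOR INDEPENDENT POSITIONS

### 5.1 The model

We now regard the hash function as a countable array $R$ of independent fair bits. An algorithm reads bits adaptively, at arbitrary addresses, and we count only these reads. Addresses need not be associated with identifiers, and the table may be any measurable function of $R$. We also allow free preprocessing that does not depend on the input and reads at most $m^{25}$ bits on average.

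Put $t=(\ln m)/20$ and $\pi=t/m$. We consider two tasks for unit weights and a universe $\mathbb U$.

- **Thresholds.** The array $R$ determines a set $D_i\subseteq[m]$ for each $i\in\mathbb U$. On input $\mathbb A$, the algorithm must output $\bigcup_{i\in\mathbb A}D_i$. In the *ideal* distribution, all events $k\in D_i$ are independent and have probability $\pi$.
- **Winners.** The array $R$ determines $m$ linear orders of $\mathbb U$. The algorithm must output the first element of $\mathbb A$ in each order. In the *ideal* distribution, the orders are independent and uniform.

An algorithm for the independent ExpSketch solves the first task, by comparing each $\mathbf M_k$ with $-\ln(1-\pi)$. The second task is MinHash with identifiers as output. Algorithms must be correct with probability 1. Private coins do not help, as we can fix them separately for each input.

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$. Let $|\mathbb U|=m^{27}$. In either task, suppose that the joint distribution of the sets or orders is within total variation distance $1/1000$ of the ideal one. Then on some input with at most $m$ elements, the algorithm reads at least $c\,m\log^2m$ bits on average.*

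Larger universes are covered by restriction. If a hash call returns $O(\log m)$ bits, then $\Omega(m\log m)$ calls are needed. In that case no running time of the form $O(n)+o(m\log m)$ is possible.

The outputs have only $O(m\log m)$ bits, so their entropy does not give the theorem. Instead, we use the fact that the algorithm must certify that each element misses the positions left empty by the others. We show that such a certificate reveals a constant fraction of the address of each of about $t$ positions that the element does hit.

### 5.2 Proof of Theorem 5.1

Let $Q$ be the largest expected number of reads over inputs of size at most $m$. We may assume $Q\le m\log^2m$. Write $\mathrm{TV}$ for total variation distance. Let $\beta$ be the distribution of a subset of $[m]$ containing each position independently with probability $\pi$.

Lemma 5.2 below provides, for both tasks, a set $\mathbb V\subseteq\mathbb U$ and sets $D_i\subseteq[m]$ for $i\in\mathbb V$. Draw $a_1,\dots,a_m$ independently and uniformly from $\mathbb V$, and put

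$$\mathbb A=\{a_1,\dots,a_m\},\qquad T=[m]\setminus\bigcup_{j\ge2}D_{a_j}.$$

With $\varepsilon=1/500$, the lemma gives four properties.

- **(P0)** After preprocessing, $D_i$ is computed by a procedure that reads a set $B_i$ of bits with $\mathbb E|B_i|\le m^6$.
- **(P1)** Let $G$ be a discrete random variable of entropy at most $3m^{25}$, with $(G,R)$ independent of $a_1$. Let $\beta'$ be the distribution of $D_{a_1}$ given $(G,a_1)$. Then $\mathbb E\,\mathrm{TV}(\beta',\beta)\le\varepsilon$.
- **(P2)** With probability at least $1-\varepsilon$, the array $R$ is *regular*: every $|D_i|$ is at most $\ln^2m$, and each position belongs to at most a $3\pi$ fraction of the sets $D_i$.
- **(P3)** With probability at least $1-\varepsilon$, the output on $\mathbb A$ and the sets $D_{a_2},\dots,D_{a_m}$ together imply $D_{a_1}\cap T=\emptyset$.

We repeatedly use the fact that, given the transcript of an adaptive procedure, the unread bits are still independent and fair.

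**Step 1: remove the shared bits.** Draw a further list of $m^{19}$ independent uniform elements of $\mathbb V$. Let $\Gamma$ consist of the bits read in preprocessing and by the procedures of these elements. Let $G$ record the list and the bits in $\Gamma$, with their values. The entropy of a transcript equals its expected number of distinct reads, so $G$ has entropy at most $3m^{25}$.

For fixed $R$, let $\phi_x$ be the fraction of $i\in\mathbb V$ with $x\in B_i$. Since $\phi(1-\phi)^N\le1/N$, for $j\ne j'$ we have

$$\Pr[B_{a_j}\cap B_{a_{j'}}\not\subseteq\Gamma]\le\mathbb E\sum_x\phi_x^2(1-\phi_x)^{m^{19}}\le m^{-19}\,\mathbb E\sum_x\phi_x\le m^{-13}. \tag{7}$$

**Step 2: assign the remaining reads to elements.** Let $\tau$ be the set of bits outside $\Gamma$ that are read on input $\mathbb A$. Let $\mathcal T$ consist of $G$, the tuple $(a_j)$, and the transcript of this run. Define

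$$\tau_j=\{x\in\tau:\ \Pr[x\in B_{a_j}\mid\mathcal T]\ge m^{-5}\}.$$

We claim that these sets are pairwise disjoint with probability at least $1-1/m$.

Given $\mathcal T$, run the procedures for $a_j$ and $a_{j'}$ on two independent completions $R',R''$ of the known bits. If $\tau_j\cap\tau_{j'}\ne\emptyset$, the runs share a bit outside $\Gamma$ with probability at least $m^{-10}$.

Now form one array, equal to $R'$ on the bits of the first run and to $R''$ elsewhere. It is again a uniform completion, and the first run is unchanged on it. The second run is unchanged until it first touches a bit of the first run outside $\Gamma$. So the probability of sharing such a bit is the same for one completion as for two. By (7),

$$\Pr[\tau_j\cap\tau_{j'}\neq\emptyset]\le m^{-3},$$

and the claim follows by a union bound.

When the sets are disjoint, $\sum_j|\tau_j|\le|\tau|$. Symmetry in $j$ and Markov's inequality give

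$$\Pr[|\tau_1|>s]\le1/100+1/m,\qquad\text{where } s=100Q/m. \tag{8}$$

**Step 3: the assigned bits form an approximate certificate.** Stop the procedure for $a_1$ if it would read more than $m^7$ bits, and let it output $\emptyset$ in that case. Call the result $\tilde D$. Then $\Pr[\tilde D\ne D_{a_1}]\le1/m$. For a set $Z$ of bits, let $\nu_Z$ be the distribution of $\tilde D$ when the bits in $\Gamma\cup Z$ agree with $R$ and all others are drawn afresh.

Let $\sigma$ consist of $\mathcal T$ and the transcripts of the procedures for $a_2,\dots,a_m$. Let $O$ be the set of bits fixed by $\sigma$ outside $\Gamma\cup\tau_1$. By the definition of $\tau_1$ and by (7),

$$\Pr[B_{a_1}\cap O\ne\emptyset]\le Qm^{-5}+m\cdot m^{-13}\le2m^{-3}.$$

Resampling $O$ does not affect a run that avoids $O$. Hence, by Markov's inequality, with probability at least $99/100$,

$$\mathrm{TV}\big(\operatorname{law}(\tilde D\mid\sigma),\,\nu_{\tau_1}\big)\le200m^{-3}. \tag{9}$$

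With $\beta'$ as in (P1), define the family of *typical* sets

$$\mathcal D=\{D\subseteq[m]:\ |D|\ge t/2,\ \ \beta'(D)\le2\beta(D)\}.$$

It depends only on $(G,a_1)$. The sets violating the second condition have $\beta'$-measure at most $2\,\mathrm{TV}(\beta',\beta)$. Those violating the first have $\beta$-measure $o(1)$. Thus $\Pr[\tilde D\notin\mathcal D]\le3\varepsilon+o(1)$. It follows that $\Pr[\tilde D\in\mathcal D\mid\sigma]\ge1/2$, except with probability $6\varepsilon+o(1)$.

Call an outcome *good* if $R$ is regular and

$$|\tau_1|\le s,\qquad\nu_{\tau_1}(D\cap T\ne\emptyset)\le200m^{-3},\qquad\nu_{\tau_1}(\mathcal D)\ge\tfrac12-200m^{-3}. \tag{10}$$

By (P2), (P3), (8), (9) and the preceding paragraph, an outcome is good with probability at least $1/2$.

Fix $R$, the list from Step 1, and $a_1$, so that at least half of the tuples $(a_2,\dots,a_m)$ give good outcomes. In particular, $R$ is regular. From now on, $T$ and $\tau_1$ are functions of this random tuple only.

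**Step 4: find one certificate for many tuples.** Choose $Z$ maximal under inclusion such that the event

$$\mathcal E=\{\text{the outcome is good and }Z\subseteq\tau_1\}$$

has probability at least $\frac12m^{-10|Z|}$. The empty set qualifies, and every qualifying set has size at most $s$, so $Z$ exists. By maximality, every bit $x\notin Z$ satisfies $\Pr[x\in\tau_1\mid\mathcal E]<m^{-10}$.

Draw a tuple conditioned on $\mathcal E$. Independently, run the truncated procedure on a fresh completion of the bits in $\Gamma\cup Z$. It reads at most $m^7$ bits, so it touches $\tau_1\setminus Z$ with probability at most $m^{-3}$. If it does not, resetting those bits to their values in $R$ leaves the output unchanged. Therefore

$$\mathbb E[\mathrm{TV}(\nu_Z,\nu_{\tau_1})\mid\mathcal E]\le m^{-3}.$$

For $D\sim\nu_Z$ independent of the tuple, (10) now gives

$$\Pr[D\in\mathcal D]\ge\tfrac12-201m^{-3},\qquad\Pr[D\cap T\ne\emptyset\mid\mathcal E]\le201m^{-3}.$$

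Let $C=\{k:\Pr[k\in T\mid\mathcal E]<1/(2m)\}$. A set not contained in $C$ meets $T$ with conditional probability at least $1/(2m)$. So $\nu_Z(D\not\subseteq C)\le402m^{-2}$, and

$$\nu_Z(D\in\mathcal D,\ D\subseteq C)\ge1/4. \tag{11}$$

**Step 5: the set $C$ is small.** A union bound gives $\Pr[T\cap C=\emptyset\mid\mathcal E]\ge1/2$. Removing the conditioning,

$$\Pr[T\cap C=\emptyset]\ge\tfrac14m^{-10s}\ge\exp(-O(\log^3m)).$$

Suppose that $|C|\ge m^{0.9}$. Since $R$ is regular,

$$\mathbb E|T\cap C|\ge m^{0.9}(1-3\pi)^{m}\ge m^{0.7},$$

and changing one $a_j$ changes $|T\cap C|$ by at most $\ln^2m$. McDiarmid's inequality [17] says that a function of $N$ independent variables, with differences bounded by $d$, falls $x$ below its mean with probability at most $\exp(-2x^2/(Nd^2))$. Hence

$$\Pr[T\cap C=\emptyset]\le\exp(-2m^{0.4}/\ln^4m).$$

For large $m$ this is a contradiction. Thus $|C|<m^{0.9}$.

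**Step 6: count the bits.** Fresh bits agree with $R$ on $Z$ with probability $2^{-|Z|}$, so $\nu_\emptyset\ge2^{-s}\nu_Z$. On $\mathcal D$ we have $\nu_\emptyset\le\beta'\le2\beta$. Together with (11), this gives

$$\tfrac14\,2^{-s}\le2\,\beta\big(|D\cap C|\ge t/2\big)\le2(\pi|C|)^{t/2}\le2\,(t\,m^{-0.1})^{t/2}.$$

Since $t=(\ln m)/20$, we obtain $s=\Omega(\log^2m)$. Therefore $Q=ms/100=\Omega(m\log^2m)$. ∎

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, if $Q\le m\log^2m$, then for either task there are $\mathbb V$ and $(D_i)$ satisfying (P0)–(P3).*

**Proof.** For thresholds, take $\mathbb V=\mathbb U$ and compute $D_i$ by running the algorithm on $\{i\}$. Put $\pi_k=\pi$ for all $k$, and let $Y$ be constant.

For winners, fix a reference set $\mathbb F$ of $m^4$ identifiers and take $\mathbb V=\mathbb U\setminus\mathbb F$. Let $k\in D_i$ if fewer than $\lceil\pi m^4\rceil$ reference elements precede $i$ in order $k$. Running the algorithm on the pairs $\{i,u\}$ with $u\in\mathbb F$ computes $D_i$. So (P0) holds in both cases.

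Generate ideal orders by sorting independent uniform values. Let $Y$ be the values of the reference elements, and let $\pi_k$ be the $\lceil\pi m^4\rceil$-th smallest of them in order $k$. The mean and variance of a uniform order statistic give $\mathbb E|\pi_k-\pi|=O(m^{-2})$. Hence

$$\mathbb E\sum_k|\pi_k-\pi|=O(1/m)=o(\pi). \tag{12}$$

In particular, all $\pi_k$ lie in $[\pi/2,2\pi]$ with probability $1-o(1)$.

In both ideal distributions, given $Y$, the events $k\in D_i$ are independent and have probabilities $\pi_k$. Couple the actual and ideal tables so that they differ with probability at most $1/1000$. It then suffices to verify each remaining property for the ideal table, with error $o(1)$.

*(P1).* Conditional independence gives the mutual information bound $\sum_iI(D_i;G\mid Y)\le3m^{25}$, while $|\mathbb V|\ge m^{27}/2$. By Pinsker's inequality, the laws of $D_i$ given $(G,Y)$ and given $Y$ are at average distance $o(1)$. By (12), the latter is at average distance $o(1)$ from $\beta$. Averaging out $Y$ does not increase the distance.

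*(P2).* Given $Y$ with all $\pi_k\le2\pi$, each $|D_i|$ has mean at most $2t$. It exceeds $\ln^2m$ with probability $m^{-\omega(1)}$ by the Chernoff bound. The same bound applies to the frequency of each position. A union bound finishes the argument.

*(P3).* The $a_j$ are distinct with probability $1-o(1)$, and we condition on this. For thresholds, the output meets $T$ with probability at most $m\pi(1-\pi)^{m-1}=o(1)$. An output disjoint from $T$ implies $D_{a_1}\cap T=\emptyset$.

For winners, fix $Y$ with all $\pi_k\in[\pi/2,2\pi]$. The expected number of positions in $T$ won by $a_1$ is at most

$$\sum_k(1-\pi_k)^{m-1}(\pi_k+1/m)=O(te^{-t/2})=o(1).$$

Suppose that $a_1$ wins none of them. Then for each $k\in T$ the winner is some $a_j$ with $k\notin D_{a_j}$. Since $a_1$ comes after $a_j$ in order $k$, also $k\notin D_{a_1}$. ∎

## 6 CONCLUSIONS

**Contribution 1:** For fixed $\eta$, with ideal hashing and unit-cost real arithmetic, an exponential sketch with the exact distribution at each position can be created in expected time $O(n+m)$. This is optimal, since the input must be read and the output written.

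**Contribution 2:** For every sum of per-position statistics, this sketch has variance at most $1+\eta$ times that of the independent sketch. This includes the counts used for arbitrary set-theory expressions.

**Contribution 3:** Over a universe of size $m^{27}$, independent positions require $\Omega(m\log^2m)$ hash bits. With $O(\log m)$-bit hash values, the coupon collector term of the known independent constructions cannot be removed.

The results are asymptotic. The degree and girth that our proof needs make $m_0(\eta)$ very large, and we make no claim about speed at practical sizes. For relative errors above order $1/\log m$, our tail bound is weaker than that of [6]. Whether full Chernoff bounds are possible in linear time remains open.
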